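\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Vanishing Cost of Complete Lockdown in Fokker--Planck\\ Feedback Control of an SIRS Epidemic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parkinson and Roy recently posed a Fokker--Planck feedback control problem for a stochastic SIRS model. Their interventions scale the noise, carry an $L^1/L^2$ cost with respect to Lebesgue measure, and have Lipschitz norm at most $M$. We study how the problem depends on $M$. Suppose that the initial density is bounded and that complete lockdown, meaning no transmission and no loss of immunity, is admissible. We prove that the price of lockdown, defined as the least possible sum of the intervention cost and the expected deviation from this action, has exact order $M^{-2/3}$. No other nonzero constant action has vanishing price. This holds both with zero-flux boundary conditions and for the stochastic equation clipped outside the unit square. For the clipped equation and the cumulative infection objective, the optimal value converges at the same sharp rate to an explicit number, which is independent of the cost weights and is attained by no Lipschitz control. If the admissible actions fall short of lockdown by $\eps$ and the initial susceptible fraction is bounded away from $0$ and $1$, the gap to this number has exact order $\eps+M^{-2/3}$. The upper bounds use controls that trap the density on thin sets. The lower bounds rest on an occupation estimate for a class of degenerate planar martingales which is linear in the measure of the set.
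\end{abstract}

\section{Introduction}\label{sec:intro}

Compartmental models in the tradition of Kermack and McKendrick \cite{KM} are a standard tool for weighing an epidemic intervention against its cost. Uncertainty is often included by adding white noise to the transition rates \cite{Gray}. An intervention that lowers a rate then lowers the accompanying noise too, so the policy-maker controls the diffusion as well as the drift.

The Fokker--Planck (FP) approach treats such problems as deterministic control problems for the law of the state \cite{AB}. Parkinson and Roy applied it to epidemics with time-dependent controls in \cite{PR1}, and to a susceptible--infected--recovered--susceptible (SIRS) model with feedback controls $u(x,t)$ in \cite{PR2}. Three features meet in the latter work. The intervention cost $\iint\ell(u)\,dx\,dt$ is not weighted by the density. Two of the controls together can switch off all noise in the susceptible fraction. Finally, the controls obey a Lipschitz bound $M$, which is imposed for the analysis and is absent from the numerical method. It is natural to ask whether $M$ is only a technical device. What does it cost to subject the epidemic to a given intervention when $M$ is large?

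Earlier work on controlled diffusion coefficients does not answer this question. With a density-weighted cost, as in \cite{Daudin}, an action is paid for whenever it is used. Ani\c{t}a and Di Persio \cite{AD} use an unweighted cost, but they smooth the control and assume uniform ellipticity. Lipschitz feedbacks are shown to be nearly optimal for time-discrete degenerate problems in \cite{BCSW}, without a bound on the Lipschitz constant. It has been known since Murat \cite{Murat} that oscillating leading coefficients can destroy existence of minimizers, and Lou \cite{Lou} uses such oscillations to derive optimality conditions for parabolic equations in divergence form. We are not aware of an earlier sharp estimate in $M$ for an FP control problem.

We call the action that stops both transmission and loss of immunity \emph{complete lockdown}. Our results assume a bounded initial density and a cost $\ell(u)$ comparable to $|u|$, as in the experiments of \cite{PR2}. First, when complete lockdown is admissible, we show that its price (intervention cost plus expected deviation from lockdown) has exact order $M^{-2/3}$. The price of every other nonzero constant action stays bounded away from zero. This holds for the zero-flux model and for the stochastic equation clipped outside the unit square. Second, for the clipped equation and the cumulative infection objective of \cite{PR2}, we prove that the optimal value $V_M$ satisfies
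\[
c\,(\eps+M^{-2/3})\le V_M-J_*\le C\,(\eps+M^{-2/3}).
\]
Here $J_*$ is the infection burden under permanent lockdown and maximal treatment, with no charge for either. The number $\eps$ is the distance from the admissible actions to lockdown, and for $\eps>0$ the upper bound requires the initial susceptible fraction to be bounded away from $0$ and $1$. Third, we prove the occupation estimate behind the lower bounds. Krylov's estimate \cite{Kry1} controls the time that a planar martingale spends diffusing in a space-time set $A$ by $|A|^{1/3}$. Linear bounds are known for nondegenerate scalar processes and time-independent sets \cite{KX}. We obtain a bound linear in $|A|$ for the quadratic variation of one coordinate, given a bounded initial density. Its error terms measure the noise used outside $A$ and the departure of the other coordinate from an uncorrelated Brownian motion.

Several ingredients are classical. A scalar diffusion lingers where its variance is small \cite{IM}, and our test functions for the upper bounds are one-dimensional correctors as in \cite{BLP}. The exponent $2/3$ comes from balancing a number of interfaces against their squared spacing, as in M\"uller's model of microstructure \cite{Muller}. The occupation estimate combines the usual semiconvexity argument for Bellman equations \cite{Kry2} with integrations by parts of Miranda--Talenti type \cite{MPS}.

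Section~\ref{sec:model} states the model and the control problem. Section~\ref{sec:traps} constructs the trapping controls, and Section~\ref{sec:occ} proves the occupation estimate and the lower bounds. Section~\ref{sec:analysis} combines them into the main theorems, and Section~\ref{sec:conclusion} concludes.

\section{The controlled stochastic SIRS model and FP control problem}\label{sec:model}

Let $X=(S,I)$ be the susceptible and infected fractions, and let $R=1-S-I$. Control actions lie in $R_U=\prod_{i=1}^3[0,u_i^{\max}]$, where $u_i^{\max}\in[0,1]$. Writing $v_1=1-u_1$ and $v_2=1-u_2$, the model of \cite{PR2} is
\begin{equation}\label{eq:sde}
\begin{aligned}
dS&=b(1-S)\,dt-v_1SI(\beta\,dt+\sigma_\beta\,dW_1)+v_2R(\lambda\,dt+\sigma_\lambda\,dW_2),\\
dI&=-bI\,dt+v_1SI(\beta\,dt+\sigma_\beta\,dW_1)-(1+u_3)I(\gamma\,dt+\sigma_\gamma\,dW_3).
\end{aligned}
\end{equation}
All rates and noise amplitudes are positive, and $W$ is a standard Brownian motion in $\R^3$. The initial state $X_0$ is independent of $W$ and has a bounded density $\rho_0$ on $\Omega=[0,1]^2$. If $F$ is the drift of \eqref{eq:sde} and $2D$ its covariance matrix, the associated FP equation is
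\begin{equation}\label{eq:fp}
\rho_t+\nabla\cdot(F(x,u)\rho)=\sum_{i,j=1}^2\partial_{x_i}\partial_{x_j}(D_{ij}(x,u)\rho).
\end{equation}
With $\Omega_T=\Omega\times[0,T]$ and $M\ge1$, the admissible feedback controls are
\[
U_M=\{u\in W^{1,\infty}(\Omega_T;R_U):\ \|u_i\|_{W^{1,\infty}(\Omega_T)}\le M,\ i=1,2,3\}.
\]

The square is treated as invariant in \cite{PR2}. However, the noise $v_2R\sigma_\lambda\,dW_2$ generally does not vanish on the edge $S=0$. A boundary rule is therefore needed, and we consider two.

\begin{definition}
A \emph{state} for $u\in U_M$ is a continuous process with $X_0\sim\rho_0$ which solves \eqref{eq:sde} with $u=u(X_t,t)$ under one of the following rules.
\begin{enumerate}
\item[(R)] \emph{Reflection.} The process stays in $\Omega$, and the term $-\sum_eD(X,u)n_e\,dk_e$ is added to \eqref{eq:sde}. Here $e$ runs over the edges of $\Omega$, $n_e$ is the outer normal, and $k_e$ is a continuous nondecreasing adapted process that grows only when $X\in e$.
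\item[(C)] \emph{Clipping.} The control $u$, the product $SI$ and the factor $R$ in \eqref{eq:sde} are evaluated at the point of $\Omega$ nearest to $X$.
\end{enumerate}
\end{definition}

Rule (R) is the probabilistic form of the zero-flux condition in \cite{PR2}. By It\^o's formula, the law of $X$ solves \eqref{eq:fp} against test functions $q$ with $(D\nabla q)\cdot n=0$. Since $D$ degenerates, we do not assume that (R) is well posed for every control. All infima are taken over pairs $(u,X)$, our lower bounds hold for every state, and we construct the states used in the upper bounds. Under (C) the coefficients are locally Lipschitz with linear growth. There is then a unique state, it has moments of all orders, and $I>0$.

Let $|\cdot|$ be the $\ell^1$ norm on $\R^3$. We fix a Borel function $\ell$ with $\ell_0|u|\le\ell(u)\le\ell_1|u|$ on $[0,1]^3$, where $\ell_0>0$. This includes the cost $\beta_1|u|+\frac{\beta_2}2|u|_2^2$ of \cite{PR2}. The control problem is
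\begin{equation}\label{eq:J}
V_M=\inf_{u\in U_M}J(u),\qquad J(u)=\cC(u)+\E\Big[\int_0^TG(X_t,t)\,dt+K(X_T)\Big],\qquad \cC(u)=\int_{\Omega_T}\ell(u)\,dx\,dt.
\end{equation}
We also use a quantity that does not depend on the objectives $G$ and $K$.

\begin{definition}
The \emph{price} of a constant action $w\in R_U$ is
\[
P_M(w)=\inf_{u\in U_M}\Big\{\cC(u)+\E\int_0^T|u(X_t,t)-w|\,dt\Big\}.
\]
We set $\eta(w)=(1-w_1)+(1-w_2)$ and $\eps=\eta(u^{\max})$. An action with $\eta(w)=0$ is a \emph{complete lockdown}.
\end{definition}

The upper bounds use the following assumption.
\begin{enumerate}
\item[(A)] Either (a) $\eps=0$, with either boundary rule, or (b) the rule is (C), and $\rho_0$ vanishes unless $s_0\le S\le1-s_0$, for some $s_0>0$.
\end{enumerate}
The experiments in \cite{PR2} fall under case (a). Below, $c$ and $C$ are positive constants that depend only on the rates, the noise amplitudes, $T$, $\ell_0$, $\ell_1$ and $\rho_0$. In particular, they do not depend on $M$, $u^{\max}$, $w$ or $u$.

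We will work with the coordinate $y=e^{bt}(1-S)$. Away from reflections, $Y_t=e^{bt}(1-S_t)$ satisfies
\begin{equation}\label{eq:Y}
dY=e^{bt}\big[v_1SI(\beta\,dt+\sigma_\beta\,dW_1)-v_2R(\lambda\,dt+\sigma_\lambda\,dW_2)\big].
\end{equation}
Thus complete lockdown confines the epidemic to a level set of $y$, which has Lebesgue measure zero.

\section{Construction of trapping controls}\label{sec:traps}

We impose lockdown near $N$ level sets of $y$ and do nothing between them. Each trap has width of order $1/M$, and the noise carries the state to a trap in time of order $N^{-2}$. The sum $N/M+N^{-2}$ is smallest for $N\approx M^{1/3}$. The proof must also handle the corners $(1,0)$ and $(0,1)$, where the noise in $S$ vanishes, and the leakage from the traps when $\eps>0$.

\begin{lemma}\label{lem:upper}
Assume (A), and let $M\ge1$ and $w_3\in[0,u_3^{\max}]$. There are $u\in U_M$ and a state $X$ such that the process $\Delta=v_1+v_2+(1+I)|u_3-w_3|$ satisfies $\Delta\le4$ and
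\begin{equation}\label{eq:upper}
\cC(u)+\E\int_0^T\Delta_t\,dt\le C(\eps+M^{-2/3}).
\end{equation}
Under (R), the only boundary term of $X$ is normal reflection at $I=1$.
\end{lemma}

\begin{proof}
If $\eps+M^{-2/3}$ exceeds a fixed constant, the constant control $(u_1^{\max},u_2^{\max},w_3)$ suffices. We may therefore assume that this quantity is small.

Let $\mu\ge1$, let $v:\R\to[0,1]$ be $\mu$-Lipschitz, and put $\omega(I)=\min\{1,\mu(1-I)_+\}$. Define
\[
u_1=1-\tilde\omega\,v(y),\qquad u_2=1-v(y),\qquad u_3=(1-\omega\,v(y))\,w_3,
\]
where $\tilde\omega=\omega$ in case (a) and $\tilde\omega=1$ in case (b). Then $\|u_i\|_{W^{1,\infty}}\le C_0\mu$ for a constant $C_0$. The control vanishes where $v=\omega=1$, and $u_3=w_3$ when $I\ge1$. Hence
\begin{equation}\label{eq:costv}
\Delta\le4v(Y),\qquad \cC(u)\le C\big(|\{v<1\}\cap[0,e^{bT}]|+\mu^{-1}\big).
\end{equation}
Under (R), let $X$ solve the clipped equation with normal reflection at $I=1$. On that edge $u_1=1$, so $Dn$ is a positive multiple of $n$. Also $I>0$, and we check below that $0<S<1$. Thus $X$ is a state for (R), and \eqref{eq:Y} holds at all times under either rule.

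By \eqref{eq:Y}, the process $Y$ has drift $v(Y)m_t$ and variance rate $v(Y)^2s_t^2$, where
\[
s^2=e^{2bt}\big(\tilde\omega^2\sigma_\beta^2(SI)^2+\sigma_\lambda^2R^2\big)\le C,\qquad |m|\le Cs.
\]
Suppose that $Y$ stays in an open interval on which $\varphi\in C^2$ solves $v^2\varphi''=v-\bar v$, for a constant $\bar v\ge0$. The drift of $\varphi(Y)$ is
\[
\tfrac12s^2(v-\bar v)+vm\varphi'\ge\tfrac14s^2v-C\bar v-Cv(\varphi')^2.
\]
It\^o's formula and localization give
\begin{equation}\label{eq:corr}
\E\Big[\int_0^Ts^2v(Y)\,dt\,\Big|\,X_0\Big]\le C\big(\osc\varphi+\bar v+\sup v(\varphi')^2\big).
\end{equation}
We also need a lower bound for $s$. If $Y\in[0,1]$, then $S\ge1-Y$ and $1-S\ge e^{-bT}Y$. On $\Omega$ we have
\[
(SI)^2+R^2\ge S^2(I^2+R^2)\ge\tfrac12S^2(1-S)^2.
\]
Moreover, $|R|\ge S/2$ when $\omega<1$ and $S\ge2/\mu$. Therefore
\begin{equation}\label{eq:s}
s\ge c\,Y(1-Y)\quad\text{if $Y\in[0,1]$ and either $\tilde\omega=1$ or $S\ge2/\mu$.}
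\end{equation}

\emph{Case (a).} Let $N$ be the largest integer with $4C_0N^3\le M$, and set $\mu=4N^3$. Take as nodes the points $y_j=\frac12(j/N)^3$ and $1-y_j$, for $0\le j\le N$. Let $d(y)$ be the distance to the nodes, and put $v=\min\{1,\mu d\}$. By \eqref{eq:costv}, $\cC(u)\le CN^{-2}$.

For each node $y_*$ we have $v(Y)\le\mu|Y-y_*|$. Thus $Y-y_*$ solves a linear homogeneous equation with bounded coefficients, and it keeps its sign. Almost surely, $Y$ stays in the open cell between consecutive nodes in which it starts. In particular $0<S<1$.

Consider the cell $(y_j,y_{j+1})$ or its mirror image, where $1\le j<N$. Its length satisfies $\mu^{-1}\le h_j\le4j^2N^{-3}$. In this cell $S\ge y_1=2/\mu$, so $s\ge cy_j$ by \eqref{eq:s}. Solve $\varphi''=1/v$ with $\varphi=\varphi'=0$ at the midpoint. Direct integration gives
\[
\osc\varphi\le h_j^2+\mu^{-2},\qquad |\varphi'|\le h_j+\mu^{-1}\log(1/v).
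\]
Since $v\log^2v\le1$, the right side of \eqref{eq:corr} with $\bar v=0$ is at most $Ch_j^2$. The conditional expectation of $\int_0^Tv(Y)\,dt$ is therefore at most $Ch_j^2/y_j^2\le Cj^{-2}$. This cell has initial probability at most $Ch_j$, and the two outermost cells have initial probability at most $CN^{-3}$. Hence
\[
\E\int_0^Tv(Y)\,dt\le CN^{-3}+C\sum_{j=1}^{N-1}h_j\,j^{-2}\le CN^{-2}\le CM^{-2/3}.
\]

\emph{Case (b).} Put $\theta=\max\{\eps,(C_0/M)^{2/3}\}$, which we may assume is at most $1/4$. Let $h=\theta^{1/2}$ and $\mu=1/(\theta h)$. With $d(y)$ now the distance to $h\mathbb Z$, set
\[
v=\min\{1,\ \theta+(\mu d-1)_+\}.
\]
Then $u\in U_M$, because $v\ge\eps$ and $C_0\mu\le M$. We have $v=\theta$ where $d\le\theta h$, and $v=1$ where $d\ge2\theta h$. It follows that $\cC(u)\le C\theta$ and
\[
\bar v:=\frac{\int_0^hv^{-1}\,dy}{\int_0^hv^{-2}\,dy}\le\frac{5h}{2h/\theta}\le3\theta.
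\]
The function $v^{-1}-\bar vv^{-2}$ has mean zero, so it equals $\varphi''$ for an $h$-periodic $\varphi$. This function satisfies $|\varphi'|\le10h$ and $\osc\varphi\le10h^2$. By \eqref{eq:corr} and Doob's inequality,
\[
\E\sup_{t\le T}|Y_t-Y_0|^2\le C\,\E\int_0^Ts^2v(Y)\,dt\le C\theta.
\]
Thus $Y$ leaves $[s_0/2,1-s_0/2]$ with probability at most $C\theta$. Until it does, $s\ge c$ by \eqref{eq:s}. We conclude that $\E\int_0^Tv(Y)\,dt\le C\theta$.

In both cases \eqref{eq:upper} follows from \eqref{eq:costv}.
\end{proof}

\section{Analysis of occupation times}\label{sec:occ}

A competing control might gather the density into far fewer traps. It could do so without causing any infections, by keeping $u_1=1$ and moving $Y$ with the noise $W_2$ alone. The main task in the lower bound is to show that this is expensive, however the set $\{u_1\approx1\}$ is arranged in space and time.

\subsection{A linear occupation estimate}

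\begin{lemma}\label{lem:occ}
Let $(Y,Z)$ be a bounded continuous martingale in $\R^2$, stopped at a stopping time $\tau\le T$, whose initial law has a density bounded by $K_0$. Suppose that its covariation is $2a_t\,dt$ before $\tau$, where
\begin{equation}\label{eq:a}
a_t=\begin{pmatrix}\alpha_t&0\\0&1-r_t\end{pmatrix}+n_t,\qquad 0\le\alpha_t\le\Lambda,\quad 0\le r_t\le\tfrac34,\quad 0\le n_t\le\Lambda\,\Id,
\end{equation}
for progressively measurable $\alpha,r,n$ and a constant $\Lambda\ge1$. Then for every compact $A\subset\R^2\times[0,T]$,
\[
\E\int_0^\tau\alpha_t\,dt\le C_\Lambda\Big(K_0|A|+\E\int_0^\tau\big[\alpha_t\one_{A^c}(Y_t,Z_t,t)+r_t+\tr n_t\big]dt\Big),
\]
where $C_\Lambda$ depends only on $\Lambda$.
\end{lemma}

\begin{proof}
In this proof, constants depend only on $\Lambda$. We work on a flat torus large enough to contain the process and the spatial projection of $A$, and $\iint$ denotes integration over the torus and $[0,T]$. Choose a smooth $g(y,z,t)$ with $-2\le g\le1$ and $g=1$ on $A$, and put $\tilde A=\{g>-2\}$. We can make $|\tilde A|$ arbitrarily close to $|A|$.

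Let $\chi$ be the mollification of $s_+$ by an even kernel supported in $[-1,1]$. It is smooth and convex, with $0\le\chi'\le1$ and $s_+\le\chi(s)\le(s+1)_+$. For a number $L>3$ to be chosen, define a smooth convex function of a symmetric matrix $H$ by
\[
\Psi(H)=\Lambda\tr\chi(H-L\,\Id)+\tfrac34\chi(-H_{22}-L).
\]
For $\nu>0$, consider the problem
\begin{equation}\label{eq:bellman}
\Phi_t+\nu\Phi_{yy}+\Phi_{zz}+\Lambda\chi(\Phi_{yy}+g)+\Psi(\nabla^2\Phi)=0,\qquad\Phi(\cdot,T)=0.
\end{equation}
Writing $\chi$ and $\Psi$ as suprema of affine functions shows that this is a Bellman equation. Its coefficient matrices are constant, bounded, and at least $\min\{\nu,\frac14\}\Id$, and its free terms are uniformly bounded in $C^2$. For such equations with zero terminal data, Evans--Krylov theory gives a unique bounded solution on $\R^2\times[0,T]$ whose derivatives $\Phi_t$ and $\nabla^2\Phi$ are H\"older continuous \cite[\S6.4]{Kry2}. The solution is periodic by uniqueness, and it is smooth for $t<T$ by Schauder estimates. Put
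\[
p=\Phi_{yy},\qquad f=\Lambda\chi(p+g)\ge0,\qquad\psi=\Psi(\nabla^2\Phi)\ge0.
\]
The maximum principle and integration of \eqref{eq:bellman} give
\begin{equation}\label{eq:mass}
\Phi\ge0,\qquad\int\Phi(\cdot,0)\,dy\,dz=\iint(f+\psi).
\end{equation}

\emph{Step 1: $p\ge-2$.} On the open set $\{p<-2\}$ we have $f=0$. Differentiating \eqref{eq:bellman} twice in $y$ there and using the convexity of $\Psi$, we find
\[
p_t+\nu p_{yy}+p_{zz}+\Psi'(\nabla^2\Phi):\nabla^2p\le0.
\]
Suppose that $\min p<-2$. For small $\delta>0$, the function $p+\delta(T-t)$ attains its minimum at a point with $p<-2$, and hence with $t<T$. At that point $p_t\ge\delta$ and $\nabla^2p\ge0$. This contradicts the displayed inequality, whose coefficient matrix is positive definite.

\emph{Step 2: $\iint(f+\psi)\le C|\tilde A|$.} Integration by parts gives
\[
\iint\Phi_t\Phi_{yy}=\tfrac12\int\Phi_y(\cdot,0)^2\,dy\,dz\ge0,\qquad\iint\Phi_{zz}\Phi_{yy}=\iint\Phi_{yz}^2.
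\]
Multiplying \eqref{eq:bellman} by $p$ and using Step 1, we obtain
\[
\iint(\Phi_{yz}^2+fp)\le-\iint\psi p\le2\iint\psi.
\]
Where $p\ge1$ we have $f\le3\Lambda p$, so $f+f^2\le4\Lambda fp$. A point with $p<1$ and $f>0$ lies in $\tilde A$, and there $f\le3\Lambda$ and $fp\ge-6\Lambda$. Thus $f+f^2\le4\Lambda fp+C\one_{\tilde A}$ everywhere, and
\begin{equation}\label{eq:en1}
\iint(\Phi_{yz}^2+f+f^2)\le C\Big(|\tilde A|+\iint\psi\Big).
\end{equation}

Multiplying \eqref{eq:bellman} by $\Phi_{zz}$ gives, in the same way,
\[
\iint\Phi_{zz}^2\le\iint_{\{\Phi_{zz}<0\}}(f+\psi)|\Phi_{zz}|.
\]
The eigenvalues of $\nabla^2\Phi$ are at most $\max\{p,\Phi_{zz}\}+|\Phi_{yz}|$, and $p\le2+f/\Lambda$. Since $L>3$, this implies
\[
\psi\le2f+2\Lambda|\Phi_{yz}|+\tfrac34|\Phi_{zz}|\qquad\text{on }\{\Phi_{zz}<0\}.
\]
Absorbing the last term and applying the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:en2}
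\iint\Phi_{zz}^2\le C\iint(f^2+\Phi_{yz}^2).
\end{equation}

Finally, let $\Theta=f+|\Phi_{yz}|+|\Phi_{zz}|$. The same eigenvalue bound gives
\[
\psi\le3\Lambda(\Theta+3-L)_+\le\frac{\Lambda\Theta^2}{L-3}.
\]
By \eqref{eq:en1} and \eqref{eq:en2},
\[
\iint\psi\le\frac C{L-3}\Big(|\tilde A|+\iint\psi\Big),
\]
with $C$ independent of $L$ and $\nu$. We fix $L=3+2C$. Then $\iint\psi\le|\tilde A|$, and \eqref{eq:en1} completes the step.

\emph{Step 3: verification.} By \eqref{eq:a} and the inequality $\chi(s)\ge s_+$,
\[
\alpha(p+g)\le f,\qquad n:(\nabla^2\Phi-L\,\Id)+r(-\Phi_{zz}-L)\le\psi.
\]
Together with \eqref{eq:bellman} and Step 1, these give
\[
\Phi_t+a:\nabla^2\Phi\le2\nu-\alpha g+L(r+\tr n).
\]
We apply It\^o's formula, using \eqref{eq:mass}, Step 2 and $g\ge1-3\cdot\one_{A^c}$. The result is
\[
\E\int_0^\tau\alpha\,dt\le CK_0|\tilde A|+2\nu T+\E\int_0^\tau\big[3\alpha\one_{A^c}+L(r+\tr n)\big]dt.
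\]
Letting $\nu\to0$ and $|\tilde A|\to|A|$ proves the lemma.
\end{proof}

We also use Krylov's estimate \cite[Ch.~2, \S2]{Kry1} in the following form. Let $\xi$ be a continuous martingale in $\R^d$ with covariation $2a_t\,dt$, where $a$ is bounded. Suppose that $|\xi_t-\xi_0|\le r_0$ up to a stopping time $\tau\le T$. Then for every Borel set $A\subset\R^d\times[0,T]$,
\begin{equation}\label{eq:krylov}
\E\Big[\int_0^\tau(\det a_t)^{\frac1{d+1}}\one_A(\xi_t,t)\,dt\,\Big|\,\xi_0\Big]\le C(d,r_0,T)\,|A|^{\frac1{d+1}}.
\end{equation}

\subsection{Lower bounds for the SIRS model}\label{sec:local}

The argument here is local, so it applies to both boundary rules and does not use (A). Fix open discs $B'\Subset B$ with $\overline B\subset(0,1)^2\setminus\{S+I=1\}$ and $\int_{B'}\rho_0>0$. Let $\tau$ be the minimum of $T/2$ and the exit time of $X$ from $B$. For $u\in U_M$, a state $X$ and a number $w_3\in[0,1]$, define
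\begin{equation}\label{eq:E}
\cE=\cC(u)+\E\int_0^\tau\big(v_1^2+|u_3-w_3|\big)dt.
\end{equation}
We have $\cE>0$, because $\cC(u)=0$ forces $v_1\equiv1$.

We first remove the drift. Condition on $X_0\in B'$, and put $Z=\zeta\log I$ with $\zeta=\sqrt2/((1+w_3)\sigma_\gamma)$. Before $\tau$,
\[
dY=e^{bt}\big(v_1\sigma_\beta SI\,d\tilde W_1-v_2\sigma_\lambda R\,d\tilde W_2\big),\qquad
dZ=\zeta\big(v_1\sigma_\beta S\,d\tilde W_1-(1+u_3)\sigma_\gamma\,d\tilde W_3\big),
\]
where $d\tilde W=dW+\vartheta\,dt$. Here $\vartheta_1=\beta/\sigma_\beta$ and $\vartheta_2=\lambda/\sigma_\lambda$, while $\vartheta_3$ absorbs the remaining drift of $\log I$ and is bounded because $1+u_3\ge1$. We set $\vartheta=0$ after $\tau$. By Girsanov's theorem, $\tilde W$ is a Brownian motion under a measure $\Q$ with density process $\Xi$ relative to the conditioned measure.

Let $\tau_1=\min\{t_0,\tau,\inf\{t:\Xi_t\ge2\}\}$. Before $\tau$, the processes $X$ and $\log\Xi$ have uniformly bounded It\^o coefficients under $\Q$. We can therefore fix $t_0>0$, independently of the control, such that
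\begin{equation}\label{eq:Q}
\Q(\tau_1=t_0)\ge\tfrac34,\qquad\Q\le C\,\PP\ \text{ on }\mathcal F_{\tau_1}.
\end{equation}
Under $\Q$, the process $(Y,Z)$ stopped at $\tau_1$ is a bounded martingale with bounded initial density. Put $q=(1+u_3)^2/(1+w_3)^2\in[\frac14,4]$. Then \eqref{eq:a} holds with
\[
\alpha=\tfrac12e^{2bt}v_2^2\sigma_\lambda^2R^2,\qquad r=(1-q)_+,\qquad
n=\tfrac12v_1^2\sigma_\beta^2S^2\,(e^{bt}I,\zeta)^{\otimes2}+(q-1)_+\,(0,1)^{\otimes2}.
\]
Since $S$, $I$ and $|R|$ are bounded below on $B$,
\begin{equation}\label{eq:abounds}
r+\tr n\le C(v_1^2+|u_3-w_3|),\qquad a_{22}\ge\tfrac14,\qquad\det a\ge q\,a_{11}\ge c(v_1+v_2)^2.
\end{equation}

\begin{lemma}\label{lem:lower}
There is a constant $\cE_0>0$ such that, whenever $\cE\le\cE_0$,
\[
\text{(i)}\quad\cC(u)\sqrt{\cE}\ge\frac cM,\qquad\qquad
\text{(ii)}\quad\E\int_0^\tau\one_{\{v_1+v_2\le C\cE\}}\,dt\ge c.
\]
In particular, $\cE\ge cM^{-2/3}$.
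\end{lemma}

\begin{proof}
Let $A$ be the set $\{(x,t)\in\overline B\times[0,T]:u_1\ge\frac12\}$, written in the coordinates $(y,z,t)$. Then $|A|\le C\,\cC(u)$, and $\one_{A^c}\le4v_1^2$ along the path before $\tau$. Since $a_{11}\le\alpha+\tr n$, Lemma~\ref{lem:occ} together with \eqref{eq:Q} and \eqref{eq:abounds} gives
\[
\E^\Q\int_0^{\tau_1}a_{11}\,dt\le C\cE.
\]
Let $h=C_1\sqrt\cE$ and $\tau_2=\min\{\tau_1,\inf\{t:|Y_t-Y_0|\ge h\}\}$. By Doob's inequality, we can fix $C_1$ so that $\Q(\tau_2=t_0)\ge\frac12$. The expected time spent outside $A$ before $\tau_2$ is at most $C\cE$. For small $\cE_0$ we therefore have
\begin{equation}\label{eq:inA}
\E^\Q\int_0^{\tau_2}\one_A\,dt\ge\frac{t_0}4.
\end{equation}
For $k\in\mathbb Z$, set
\[
\pi_k=\Q\big(kh\le Y_0<(k+1)h\big)\le Ch,\qquad A_k=A\cap\{(k-1)h\le y\le(k+2)h\}.
\]
Before $\tau_2$, a path starting in the $k$th interval can meet $A$ only in $A_k$.

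For (i), let $A_k'$ be the projection of $A_k$ to the $(z,t)$ plane. We apply \eqref{eq:krylov} to $Z$ with $d=1$. By \eqref{eq:inA} and Jensen's inequality,
\[
\frac{t_0}4\le C\sum_k\pi_k|A_k'|^{1/2}\le C\Big(h\sum_k|A_k'|\Big)^{1/2}.
\]
By the Lipschitz bound, each point of $A_k$ is the center of a segment in the $y$ direction, of length $\min\{h,c/M\}$, which lies in the image of $\Omega_T$ and on which $u_1\ge\frac14$. These segments lie in the strips $\{(k-2)h\le y\le(k+3)h\}$, which have bounded overlap. Fubini's theorem gives
\[
\min\{h,c/M\}\sum_k|A_k'|\le C\,\cC(u).
\]
The last two displays imply $c\le\cC(u)(1+Mh)$. Since $\cC(u)\le\cE_0$, decreasing $\cE_0$ proves (i).

For (ii), let $\delta>0$. We apply \eqref{eq:krylov} to $(Y/h,Z)$ with $d=2$. Where $v_1+v_2>\delta$, the relevant determinant is at least $c\delta^2/h^2$, and the rescaled set $A_k$ has measure $|A_k|/h$. Hence
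\[
\E^\Q\int_0^{\tau_2}\one_A\one_{\{v_1+v_2>\delta\}}\,dt
\le C\sum_k\pi_k\Big(\frac{h|A_k|}{\delta^2}\Big)^{1/3}
\le C\Big(\frac{h^2|A|}{\delta^2}\Big)^{1/3}
\le C\Big(\frac\cE\delta\Big)^{2/3}.
\]
This is at most $t_0/8$ when $\delta$ is a large constant multiple of $\cE$. Subtracting from \eqref{eq:inA} and using \eqref{eq:Q} proves (ii). The final claim follows from (i), since $\cC(u)\le\cE$.
\end{proof}

\section{Analysis of the FP optimal control problem}\label{sec:analysis}

We begin with the price of a constant action.

\begin{theorem}\label{thm:price}
Assume (A). For all $M\ge1$ and $w\in R_U$,
\[
c\min\big\{|w|,\ \eta(w)+M^{-2/3}\big\}\le P_M(w)\le C\big(\eta(w)+M^{-2/3}\big).
\]
In particular, a complete lockdown has price of exact order $M^{-2/3}$, and no other nonzero action has $P_M(w)\to0$. The lower bound holds under both boundary rules without (A).
\end{theorem}

\begin{proof}
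The upper bound follows from Lemma~\ref{lem:upper}, since $|u-w|\le\Delta+\eta(w)$ and $\eps\le\eta(w)$.

For the lower bound, take any $u\in U_M$ and any state. Write $\eta=\eta(w)$ and $P=\cC(u)+\E\int_0^T|u-w|\,dt$. We may assume that $w\ne0$ and $P\le\cE_0/4$. Since $v_1^2\le2\eta^2+2|u_1-w_1|$, we have $\cE\le2P+2\eta^2$. Let $\eta_0\in(0,1)$ be a small constant.

If $\eta\le\eta_0$, then $\cE\le\cE_0$. Because $|u-w|\ge\eta-(v_1+v_2)$, Lemma~\ref{lem:lower}(ii) gives
\[
P\ge c(\eta-C\cE)\ge c\eta-CP-C\eta^2.
\]
For small $\eta_0$ this implies $\eta\le CP$. Then $\cE\le CP$, and Lemma~\ref{lem:lower} gives $M^{-2/3}\le CP$.

If $\eta>\eta_0$, consider the subset of $\overline B\times[0,T]$ on which $|u-w|\le\eta_0|w|/6$. There $|u|\ge|w|/2$, so this set has measure at most $CP/|w|$. On it we also have $v_1+v_2\ge\eta_0/2$. By \eqref{eq:Q}, the $\Q$-expected time spent outside it before $\tau_1$ is at most $CP/|w|$. Now \eqref{eq:krylov} and \eqref{eq:abounds} give
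\[
\tfrac34t_0\le\E^\Q\tau_1\le C(P/|w|)^{1/3}+CP/|w|,
\]
and so $P\ge c|w|$.
\end{proof}

The next consequence covers all four scenarios of \cite{PR2}, including the zero-flux condition and the initial density used there. For large $M$, the optimal value is essentially no larger than that of a permanent lockdown supplied free of charge.

\begin{corollary}\label{cor:general}
Let $\eps=0$, with either boundary rule. Let $G$ and $K$ be continuous, and Lipschitz in $x\in\R^2$ uniformly in $t$. If $\bar X$ is the state of a constant control $(1,1,w_3)\in R_U$, then
\[
V_M\le\E\Big[\int_0^TG(\bar X_t,t)\,dt+K(\bar X_T)\Big]+C_{G,K}\,M^{-1/3}.
\]
\end{corollary}

\begin{proof}
Take $(u,X)$ from Lemma~\ref{lem:upper}, with the same $X_0$ and $W$ as $\bar X$. The lockdown coefficients are affine in the state. Evaluated at $X$, they differ from the coefficients of $X$ by at most $C\Delta$. Under (R), both processes are reflected only at $I=1$, and the one-dimensional reflection map is Lipschitz in the supremum norm. Doob's and Gr\"onwall's inequalities give
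\[
\E\sup_{t\le T}|X_t-\bar X_t|^2\le C\,\E\int_0^T\Delta^2\,dt\le CM^{-2/3}.
\]
Since also $\cC(u)\le CM^{-2/3}$, the claim follows.
\end{proof}

We now turn to the cumulative infection objective, which is Scenario 1 of \cite{PR2}. Define
\[
\kappa=(1+u_3^{\max})\gamma+b,\qquad J_*=\frac{1-e^{-\kappa T}}\kappa\int_\Omega I\rho_0\,dx.
\]

\begin{theorem}\label{thm:value}
Let $G=I$ and $K=0$. Under rule (C) and assumption (A), for all $M\ge1$,
\[
c\,(\eps+M^{-2/3})\le V_M-J_*\le C\,(\eps+M^{-2/3}).
\]
The lower bound holds under (C) without (A). The upper bound also holds under (R) when $\eps=0$.
\end{theorem}

\begin{proof}
Let $\Gamma(t)=(1-e^{-\kappa(T-t)})/\kappa$, so that $\Gamma'=\kappa\Gamma-1$ and $\Gamma(T)=0$. Under (C), It\^o's formula for $\Gamma(t)I_t$ gives
\begin{equation}\label{eq:identity}
J(u)-J_*=\cC(u)+\E\int_0^T\Gamma(t)\big[\beta v_1SI+\gamma(u_3^{\max}-u_3)I\big]dt,
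\end{equation}
where the product $SI$ is clipped. Take $w_3=u_3^{\max}$. The integrand is at most $C\Delta$, so Lemma~\ref{lem:upper} gives the upper bound. Under (R), the state from that lemma is reflected only downward at $I=1$. This adds a nonpositive term to the right side of \eqref{eq:identity}, and the upper bound persists.

For the lower bound, note that the integrand in \eqref{eq:identity} is nonnegative. Before $\tau$, the factors $\Gamma$, $S$ and $I$ are bounded below. Since $v_1\ge v_1^2$, we obtain
\begin{equation}\label{eq:JE}
J(u)-J_*\ge c\,\cE\qquad\text{for all }u\in U_M.
\end{equation}
If $\cE>\cE_0$ we are done, because $\eps+M^{-2/3}\le3$. Otherwise Lemma~\ref{lem:lower} gives $\cE\ge cM^{-2/3}$. Every admissible action has $v_1+v_2\ge\eps$, so part (ii) of that lemma also forces $\eps\le C\cE$.
\end{proof}

The dependence on $u_2^{\max}$ deserves a comment. When $u_1=1$, the control $u_2$ has no effect on infections. Nevertheless, for $u_1^{\max}=1$, case (b) of Theorem~\ref{thm:value} shows that $\lim_{M\to\infty}V_M-J_*$ has order $1-u_2^{\max}$. The immunity control matters because it keeps the density inside the small set where the other interventions are paid for.

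Finally, the constraint $M$ determines the size and the steepness of every nearly optimal control.

\begin{corollary}\label{cor:min}
Let $G=I$, $K=0$ and $\eps=0$, with rule (C). The infimum of $J$ over all Lipschitz feedback controls is $J_*$, and it is not attained. For large $M$, every $u\in U_M$ with $J(u)\le V_M+M^{-2/3}$ satisfies
\[
cM^{-2/3}\le\|u\|_{L^1(\Omega_T)}\le CM^{-2/3},\qquad\max_i\|u_i\|_{W^{1,\infty}(\Omega_T)}\ge cM.
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:value}, since every Lipschitz control belongs to some $U_M$. For the second, that theorem and \eqref{eq:JE} give $\cC(u)\le\cE\le CM^{-2/3}$. Let $M'=\max\{1,\max_i\|u_i\|_{W^{1,\infty}}\}$, so that $M'\le M$. Lemma~\ref{lem:lower}(i), applied with $M'$, yields
\[
\frac c{M'}\le\cC(u)\sqrt\cE\le C\,\cC(u)M^{-1/3}\le\frac CM.
\]
Hence $M'\ge cM$ and $\cC(u)\ge cM^{-2/3}$. It remains to recall that $\cC(u)$ is comparable to $\|u\|_{L^1}$.
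\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the Lipschitz bound in the FP feedback problem of \cite{PR2} is a modeling parameter. When complete lockdown is admissible, the bound sets its price at order $M^{-2/3}$, under reflection as well as clipping. For the clipped equation and the cumulative infection objective, nearly optimal feedback maps then tend to zero in $L^1$, while the infection burden tends to that of a permanent lockdown. The cause is the unweighted intervention cost. With the cost $\iint\ell(u)\rho\,dx\,dt$, a trapping control would be charged for all the time that the epidemic spends in the traps.

Two questions remain open. We have not identified $\lim_{M\to\infty}V_M$ under reflection, where the boundary itself changes the infected fraction, or for the other three objectives of \cite{PR2}. In those cases we have only upper bounds on the value. We also do not know whether $M^{2/3}(V_M-J_*)$ converges in the setting of Corollary~\ref{cor:min}.

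\end{document}
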